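# A Short Convergence Proof for Federated Bilevel Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedBiC is a federated method for bilevel problems whose lower levels carry client-specific convex constraints. It converges at rate $O(1/\sqrt{pK})$ with a fixed penalty and participation rate $p$. With an increasing penalty and full participation, it attains $O(K^{-(1-2\rho)/2})$ stationarity and, under a boundedness condition, an $O(K^{-\rho})$ lower-level gap. However, the existing proof follows three kinds of error through two Lyapunov functions and treats the two regimes separately. We prove both results with one argument. Each client is assigned a single number, a discounted length of its own path, which bounds all of its errors at every point of the current step. The rates then follow from two linear inequalities. The proof is self-contained and needs no additional assumption. It also covers every participation rate, any positive number of inner steps, and every nondecreasing penalty schedule.

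## 1 Introduction

In bilevel optimization, an upper-level (UL) objective is evaluated at a solution of a lower-level (LL) problem. When the LL problem has inequality constraints, its solution map need not be differentiable. Yao et al. (2025) avoid that map by penalizing a smooth gap function, which leads to the centralized method BiC-GAFFA. FedBiC (Anonymous, 2026) carries their construction to federated learning: sampled clients update their local variables, and the server moves the shared variable using a table of stored gradients. The main guarantees are Theorem 4.5 (fixed penalty) and Theorem 4.7 (increasing penalty) of that paper, which we call the source paper.

However, the proof of these guarantees is long, because the algorithm never sees an exact gradient. Its primal and dual auxiliary variables lag behind their targets, and its table is out of date. The source paper derives a recursion for each of these errors. It proves separate merit inequalities for active and inactive clients, balances them through a participation threshold, and enlarges the merit function to absorb the table.

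### 1.1 Our Approach: One Discounted Path Length

The three errors behave alike. They grow when the client's point moves, and a visit to the client contracts their common bound. For a fixed penalty, we therefore bound all three by one scalar,

$$\epsilon_{i,k+1}=q_{i,k}\,\epsilon_{i,k}+L\,\|w_i^{k+1}-w_i^k\|,$$

where $q_{i,k}=q<1$ if client $i$ is sampled and $q_{i,k}=1$ otherwise. This scalar controls the difference between the search direction and the true gradient at *every point of the segment* from $w^k$ to $w^{k+1}$, for every outcome of the sampling.

We use this one estimate three times. At an intermediate point it gives descent, at the left endpoint it bounds the gradient mapping, and at the right endpoint it bounds the normal-cone residual. The recursion bounds the total error by the total movement, and descent bounds the total movement by the total error. Solving these two inequalities finishes the proof.

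### 1.2 Related Works

The closest analyses are those of Anonymous (2026), the only proof for FedBiC that we know of, and Yao et al. (2025). We take the algorithm and the stationarity measures from the former. The gap function and the normalization of the objective by the penalty come from the latter. Our short derivation of the gap rate is the same as in the source paper. Table 1 compares the proofs.

The general techniques have precedents. Gürbüzbalaban et al. (2017) treat a gradient table as a perturbed gradient whose error is controlled by recent steps, and Zhu et al. (2026) give a short analysis of single-level table methods by bounding their delays. Mean-square contraction of a randomly refreshed gradient memory appears in the analysis of EF21 with partial participation (Fatkhullin et al., 2021). For centralized single-loop methods, Dizon & Valkonen (2024) use tracking inequalities to bound summed errors by summed steps, and Zhou et al. (2026) keep error recursions unsquared until the end. Closing a loop of norm inequalities is the small-gain method, used by Nedić et al. (2017) in distributed optimization and by Li et al. (2024) for strongly convex bilevel problems. Lemma A.1 reproves standard facts about strongly concave maximization (Danskin, 1967; Lin et al., 2020).

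Our contribution is Lemma B.1, a single pathwise bound that covers the auxiliary variables, the table and the inactive clients along the whole step.

**Table 1: Comparison of convergence proofs.**

| Proof | Setting | Error recursions | Error-augmented merit functions | Inner steps | Increasing penalty with $p<1$ |
|---|---|---|---|---|---|
| Yao et al. (2025) | Centralized | 1 | 1 | $1$ | not applicable |
| Anonymous (2026) | Federated | 3 | 2 | $E\ge E_0$ | no |
| This paper | Federated | 1 | 0 | $E\ge1$ | yes |

## 2 Problem Formulation

There are $N$ clients, and the problem is

$$\min_{x\in\mathcal X,\{y_i\}}\ \frac1N\sum_{i=1}^NF_i(x,y_i)\quad\text{s.t.}\quad y_i\in\operatorname*{argmin}_{y\in\mathcal Y}\{f_i(x,y):g_i(x,y)\le0\},\quad i\in[N],$$

where $g_i$ takes values in $\mathbb R^{p_i}$.

**Assumption 2.1.** The sets $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, compact and convex. The functions $F_i,f_i,g_i$ are continuously differentiable on $\mathcal X\times\mathcal Y$. For each $x\in\mathcal X$, the function $f_i(x,\cdot)$ and the components of $g_i(x,\cdot)$ are convex on $\mathcal Y$.

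Client $i$ also keeps a multiplier estimate $z_i\in\mathcal Z_i:=[0,r]^{p_i}$, so $\|z_i\|\le r_2:=r\sqrt{\max_jp_j}$. The source paper selects $r$ through a Slater condition. Our proof works for any $r\ge0$. We write

$$u_i=(y_i,z_i)\in\mathcal U_i:=\mathcal Y\times\mathcal Z_i,\qquad w_i=(x,u_i),\qquad w=(x,u_1,\dots,u_N)\in\mathcal W:=\mathcal X\times\prod_i\mathcal U_i .$$

## 3 FedBiC Algorithm

### 3.1 Preliminaries: The Regularized Gap Function

Fix $\gamma_1,\gamma_2>0$, and let $\mathcal L_i(x,y,z):=f_i(x,y)+z^\top g_i(x,y)$. For $\omega=(x,y,z)$ and $v=(\theta,\lambda)$, define

$$H_i(\omega,v):=\mathcal L_i(x,y,\lambda)-\frac{\|\lambda-z\|^2}{2\gamma_2}-\mathcal L_i(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1},\qquad G_i(\omega):=\max_{v\in\mathcal Y\times\mathbb R_+^{p_i}}H_i(\omega,v).$$

This is the gap function of Yao et al. (2025). It is nonnegative, because $H_i$ vanishes at $v=(y,z)$. Since $H_i$ is strongly concave in $v$, it has a unique maximizer $v_i^*(\omega)$. Its partial gradients are

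$$\begin{aligned}
\nabla_xH_i&=\nabla_x\mathcal L_i(x,y,\lambda)-\nabla_x\mathcal L_i(x,\theta,z),\\
\nabla_yH_i&=\nabla_y\mathcal L_i(x,y,\lambda)+(\theta-y)/\gamma_1,&\nabla_zH_i&=(\lambda-z)/\gamma_2-g_i(x,\theta),\\
\nabla_\theta H_i&=-\nabla_y\mathcal L_i(x,\theta,z)-(\theta-y)/\gamma_1,&\nabla_\lambda H_i&=g_i(x,y)-(\lambda-z)/\gamma_2 .
\end{aligned}\tag{1}$$

The penalized objective is $\psi_c(w):=\frac1N\sum_i[F_i(x,y_i)+cG_i(w_i)]$. With $\underline F_i:=\min_{\mathcal X\times\mathcal Y}F_i$, set

$$h_{c,i}:=\frac{F_i-\underline F_i}{c}+H_i,\qquad \phi_{c,i}:=\frac{F_i-\underline F_i}{c}+G_i,\qquad \phi_c(w):=\frac1N\sum_i\phi_{c,i}(w_i).$$

Then $\phi_c$ is nonnegative and nonincreasing in $c$, and $\psi_c-c\phi_c$ is constant.

### 3.2 The Algorithm

Let $0<c_0\le c_1\le\cdots$ be a deterministic penalty schedule, and define the inner step

$$T_{i,\omega}(v):=\operatorname{Proj}_{\mathcal Y\times\mathbb R_+^{p_i}}\big(v+\eta\nabla_vH_i(\omega,v)\big).$$

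By (1), FedBiC with its prescribed outer step sizes $\alpha_k=\beta_k=\alpha_x=\alpha/c_k$ is the following method. Here $t_i^k$ denotes the table entry of client $i$.

> **Algorithm 1 (FedBiC).** Start from $w^0\in\mathcal W$, $v_i^0=u_i^0$ and $t_i^0=0$. In round $k=0,1,\dots$:
>
> 1. Sample a set $\mathcal A_k\subseteq[N]$.
> 2. Each client $i\in\mathcal A_k$ takes $E$ inner steps, takes one outer step, and refreshes its entry:
> $$\begin{aligned}v_i^{k+1}&=(T_{i,w_i^k})^E(v_i^k),\\ u_i^{k+1}&=\operatorname{Proj}_{\mathcal U_i}\big(u_i^k-\alpha\nabla_uh_{c_k,i}(x^k,u_i^k,v_i^{k+1})\big),\\ t_i^{k+1}&=\nabla_xh_{c_k,i}(x^k,u_i^{k+1},v_i^{k+1}).\end{aligned}$$
> 3. For every other client, $(v_i,u_i,t_i)$ is unchanged.
> 4. The server sets $x^{k+1}=\operatorname{Proj}_{\mathcal X}\big(x^k-\frac\alpha N\sum_it_i^{k+1}\big)$.

We require only that, conditionally on the past, each client belongs to $\mathcal A_k$ with probability at least $p\in(0,1]$. Uniform sampling of $\lceil pN\rceil$ clients has this property.

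## 4 Convergence Analysis

This section states the results. Appendices A and B contain their complete proofs. The smoothness hypotheses are those of the source paper.

**Assumption 4.1 (Smoothness).** On $\mathcal X\times\mathcal Y$, the maps $\nabla F_i$, $\nabla f_i$, $g_i$, $\nabla_xg_i$ and $\nabla_yg_i$ are Lipschitz with constants $L_F$, $L_f$, $L_g$, $L_{gx}$ and $L_{gy}$, respectively.

Throughout, Assumptions 2.1 and 4.1 hold, $E\ge1$, $\alpha>0$, and $\eta$ lies in the source paper's range

$$0<\eta\le\min\{(L_f+r_2L_{gy}+1/\gamma_1)^{-1},\ \gamma_2\}.\tag{2}$$

**Stationarity measures.** Let $D:=\operatorname{diag}(I,NI,\dots,NI)$, and let $\mathcal N_{\mathcal W}$ denote the normal cone. The gradient mapping and the residual are

$$\begin{aligned}\mathcal G_\alpha(w^k)&:=\tfrac1\alpha\big(w^k-\operatorname{Proj}_{\mathcal W}(w^k-\alpha D\nabla\phi_{c_k}(w^k))\big),\\ R_k&:=\operatorname{dist}\big(0,\nabla\psi_{c_k}(w^{k+1})+\mathcal N_{\mathcal W}(w^{k+1})\big).\end{aligned}$$

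**Constants.** Put $M_\lambda:=r_2+\gamma_2\max_{i,x,y}\|g_i(x,y)\|$ and $\mathcal V_i:=\mathcal Y\times\{\lambda\in\mathbb R^{p_i}_+:\|\lambda\|\le M_\lambda\}$. On the compact set $\mathcal X\times\mathcal U_i\times\mathcal V_i$, each expression in (1) is a sum of products of bounded Lipschitz maps, and is therefore Lipschitz. Fix $\ell_\omega,\ell_v>0$ such that on this set, for all $i$ and all $c\ge c_0$,

$$\|\nabla_\omega h_{c,i}(\omega,v)-\nabla_\omega h_{c,i}(\omega',v')\|\le\ell_\omega\|\omega-\omega'\|+\ell_v\|v-v'\|.\tag{3}$$

Let $\kappa$ be a common Lipschitz constant of the maps $v_i^*$, which Lemma A.1 provides. With $\bar\gamma:=\max\{\gamma_1,\gamma_2\}$, define

$$L:=\ell_\omega+\ell_v\kappa,\qquad q:=(1-\eta/\bar\gamma)^E,\qquad \mu:=1-\sqrt{1-p(1-q^2)}.$$

Thus $\mu\ge p(1-q^2)/2>0$, and $\mu=1-q$ when $p=1$. The initialization enters through

$$\epsilon_0:=\max_i\max\big\{\ell_v\|v_i^0-v_i^*(w_i^0)\|,\ \|\nabla_x\phi_{c_0,i}(w_i^0)\|\big\},\qquad B:=\epsilon_0+\frac{M_F}{c_0},\qquad\Delta:=\phi_{c_0}(w^0),$$

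where $M_F:=\max_{i,x,y}\|\nabla_xF_i(x,y)\|$. None of $L,B,\Delta$ depends on $p,\alpha,\eta,E$ or the number of rounds.

**Theorem 4.2 (Any nondecreasing penalty).** *Suppose that $\sqrt2\,\alpha L<\mu$, and let*

$$Q:=\sqrt{\frac\Delta\alpha}+\frac{2\sqrt2\,\big(B+L\sqrt{\alpha\Delta}\big)}{\mu-\sqrt2\,\alpha L}.$$

*Then $\sum_{k\ge0}\mathbb E\|\mathcal G_\alpha(w^k)\|^2\le NQ^2/p$. If $p=1$, the iterates are deterministic and $\sum_{k\ge0}R_k^2/c_k^2\le Q^2$.*

The two main theorems of the source paper follow from this bound.

**Theorem 4.3 (Fixed penalty).** *Let $c_k\equiv c$, $p\ge p_0>0$ and $\alpha\le\bar\alpha:=p_0(1-q^2)/(6L)$. For every $K\ge1$,*

$$\min_{0\le k<K}\mathbb E\|\mathcal G_\alpha(w^k)\|\le\Big(3\sqrt{\frac\Delta\alpha}+\frac{2B}{L\bar\alpha}\Big)\sqrt{\frac N{pK}}=O\Big(\frac1{\sqrt{pK}}\Big).$$

*Remark 4.4.* This contains Theorem 4.5 of the source paper, without its conditions $p_0>p_{\min}$ and $E\ge E_0$. The latter condition forces $q\le1/4$, and then every $\alpha\le5p_0/(32L)$ is admissible. As in that paper, the implied constant depends on $N$, $\alpha$ and $p_0$, and no heterogeneity bound is used. Its Remark D.15 already observes that the threshold $p_{\min}$ can be lowered by retuning the Lyapunov argument. Here no threshold arises.

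**Theorem 4.5 (Increasing penalty).** *Let $p=1$, $c_k=c_0(k+1)^\rho$ with $\rho\in(0,1/2)$, and $\sqrt2\,\alpha L<1-q$. For every $K\ge1$,*

$$\min_{0\le k<K}R_k\le c_0Q\,K^{-(1-2\rho)/2}.$$

*If moreover $\psi_{c_k}(w^k)\le M$ for all $k$, then $G_i(w_i^K)=O(K^{-\rho})$ for every client $i$.*

*Remark 4.6.* This contains Theorem 4.7 of the source paper. Appendix C checks that our step-size range includes the explicit range given there. For the same schedule with $p<1$ and $\sqrt2\,\alpha L<\mu$, Theorem 4.2 also gives

$$\min_{k<K}c_k\,\mathbb E\|\mathcal G_\alpha(w^k)\|\le c_0Q\sqrt{N/p}\;K^{-(1-2\rho)/2},$$

a case that the source paper does not treat.

## 5 Conclusion

Both convergence theorems for FedBiC follow from one pathwise estimate: along each step, the error in the search direction is at most a discounted path length. Sampling enters the proof only through the marginal probability that a client is selected. Like the original theorems, our stationarity results concern the penalized objective. We do not revisit the source paper's separate limit-point result for the unpenalized problem, which needs second-order regularity.

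# Appendix

## A Properties of the Gap Function

**Lemma A.1.** *For every client $i$ and every $\omega\in\mathcal X\times\mathcal U_i$:*

1. *$T_{i,\omega}$ maps $\mathcal V_i$ into itself and is a $(1-\eta/\bar\gamma)$-contraction there, with fixed point $v_i^*(\omega)$.*
2. *The map $v_i^*$ is Lipschitz.*
3. *$\nabla\phi_{c,i}(\omega)=\nabla_\omega h_{c,i}(\omega,v_i^*(\omega))$, and this gradient is $L$-Lipschitz for $c\ge c_0$.*

*Proof.* We drop the index $i$.

*Part 1.* The map $T_\omega$ acts separately on $\lambda$ and $\theta$. The $\lambda$-update is the positive part of the convex combination

$$(1-\eta/\gamma_2)\,\lambda+(\eta/\gamma_2)\big(z+\gamma_2g(x,y)\big).$$

It is therefore $(1-\eta/\gamma_2)$-Lipschitz, and it preserves the bound $\|\lambda\|\le M_\lambda$.

The $\theta$-update is $\operatorname{Proj}_{\mathcal Y}(a\theta-\nabla\varphi(\theta)+\eta y/\gamma_1)$, where $a:=1-\eta/\gamma_1$ and $\varphi:=\eta\mathcal L(x,\cdot,z)$. The function $\varphi$ is convex on $\mathcal Y$, and its gradient is $a$-Lipschitz by (2). The projection ignores components normal to the affine hull of $\mathcal Y$, so we may work in that hull and assume that $\mathcal Y$ has interior. If $\varphi$ is $C^2$, the symmetric matrix $aI-\nabla^2\varphi$ has spectrum in $[0,a]$, so the update is $a$-Lipschitz. In general, apply this to mollifications of $\varphi$ near the segment joining two interior points, pass to the limit, and extend to the boundary by continuity.

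Hence $T_\omega$ is a contraction of $\mathcal V$ and has a fixed point there. The fixed-point equation is the optimality condition for maximizing the concave function $H(\omega,\cdot)$ over $\mathcal Y\times\mathbb R_+^{p_i}$, so the fixed point is $v^*(\omega)$.

*Part 2.* Put $v=v^*(\omega)$ and $v'=v^*(\omega')$. Inserting $T_\omega(v')$ between $v=T_\omega(v)$ and $v'=T_{\omega'}(v')$ gives

$$\|v-v'\|\le(1-\eta/\bar\gamma)\|v-v'\|+\eta\,\|\nabla_vH(\omega,v')-\nabla_vH(\omega',v')\|.$$

So $\bar\gamma$ times a Lipschitz constant of $\nabla_vH$ is a Lipschitz constant of $v^*$.

*Part 3.* By the optimality of $v$ and $v'$,

$$H(\omega',v)-H(\omega,v)\le G(\omega')-G(\omega)\le H(\omega',v')-H(\omega,v').$$

Since $\nabla_\omega H$ and $v^*$ are Lipschitz, both outer expressions equal $\langle\nabla_\omega H(\omega,v),\omega'-\omega\rangle+O(\|\omega'-\omega\|^2)$. This gives the gradient formula, and (3) gives the constant $\ell_\omega+\ell_v\kappa=L$. ∎

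Since $v_i^0\in\mathcal V_i$, every $v_i^k$ lies in $\mathcal V_i$, so (3) applies along the iterates. If $\mathcal W$ has empty interior, gradients on $\mathcal W$ are determined only up to a vector normal to its affine hull. Such a vector affects neither $\mathcal G_\alpha$ nor $R_k$.

## B Convergence Proofs

We use the inner product $\langle a,b\rangle_N:=a^\top D^{-1}b$, for which

$$\|w\|_N^2=\|x\|^2+\frac1N\sum_i\|u_i\|^2=\frac1N\sum_i\|w_i\|^2 .$$

The gradient of $\phi_c$ in this inner product is $D\nabla\phi_c$. Its shared block is $\frac1N\sum_i\nabla_x\phi_{c,i}$, and its $i$-th local block is $\nabla_u\phi_{c,i}$. The map $\operatorname{Proj}_{\mathcal W}$ acts blockwise, so it is nonexpansive for $\|\cdot\|_N$.

Let $d^k$ have shared block $\frac1N\sum_it_i^{k+1}$ and $i$-th local block $\nabla_uh_{c_k,i}(w_i^k,v_i^{k+1})$, whether or not $i$ is sampled. Let $\Pi_k$ set to zero the local blocks of the clients outside $\mathcal A_k$. Algorithm 1 then reads

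$$w^{k+1}-w^k=\Pi_k\big(\operatorname{Proj}_{\mathcal W}(w^k-\alpha d^k)-w^k\big).\tag{4}$$

### B.1 The Pathwise Error Bound

Let $q_{i,k}:=q$ if $i\in\mathcal A_k$, and $q_{i,k}:=1$ otherwise. Let $b_k:=M_F(1/c_k-1/c_{k+1})\ge0$, which vanishes for a fixed penalty. Define

$$\epsilon_{i,0}:=\epsilon_0,\qquad\epsilon_{i,k+1}:=q_{i,k}\,\epsilon_{i,k}+L\|w_i^{k+1}-w_i^k\|+b_k,\qquad e_k:=\Big(\frac2N\sum_i\epsilon_{i,k}^2\Big)^{1/2}.\tag{5}$$

**Lemma B.1.** *For every outcome of the sampling, every $k$, and every $w$ on the segment $[w^k,w^{k+1}]$,*

$$\|d^k-D\nabla\phi_{c_k}(w)\|_N\le e_{k+1}.$$

*Proof.* Fix $i$. Along the way we prove by induction that

$$\ell_v\|v_i^k-v_i^*(w_i^k)\|\le\epsilon_{i,k}\qquad\text{and}\qquad\|t_i^k-\nabla_x\phi_{c_k,i}(w_i^k)\|\le\epsilon_{i,k}.\tag{6}$$

For $k=0$, this holds by the definition of $\epsilon_0$. Assume (6) at $k$. Put $s:=\|w_i^{k+1}-w_i^k\|$ and $\delta:=q_{i,k}\epsilon_{i,k}+Ls$, and let $\omega\in[w_i^k,w_i^{k+1}]$.

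The update of $v_i$ multiplies its distance to $v_i^*(w_i^k)$ by at most $q_{i,k}$, and $\|v_i^*(w_i^k)-v_i^*(\omega)\|\le\kappa s$. Hence

$$\ell_v\|v_i^{k+1}-v_i^*(\omega)\|\le q_{i,k}\epsilon_{i,k}+\ell_v\kappa s.\tag{7}$$

Both $\omega'=(x^k,u_i^k)$ and $\omega'=(x^k,u_i^{k+1})$ lie within distance $s$ of $\omega$. For either choice, (3), (7) and Lemma A.1(3) give

$$\|\nabla_\omega h_{c_k,i}(\omega',v_i^{k+1})-\nabla\phi_{c_k,i}(\omega)\|\le\ell_\omega s+q_{i,k}\epsilon_{i,k}+\ell_v\kappa s=\delta.\tag{8}$$

We claim that

$$\|\nabla_uh_{c_k,i}(w_i^k,v_i^{k+1})-\nabla_u\phi_{c_k,i}(\omega)\|\le\delta\qquad\text{and}\qquad\|t_i^{k+1}-\nabla_x\phi_{c_k,i}(\omega)\|\le\delta.\tag{9}$$

The first bound is (8) with the first choice of $\omega'$. For $i\in\mathcal A_k$, the second bound is (8) with the second choice. For $i\notin\mathcal A_k$, we have $t_i^{k+1}=t_i^k$ and $q_{i,k}=1$, so it follows from (6) and the $L$-Lipschitz continuity of $\nabla\phi_{c_k,i}$.

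Replacing $c_k$ by $c_{k+1}$ changes $\nabla_x\phi_{c_k,i}$ by at most $b_k$, and $\delta+b_k=\epsilon_{i,k+1}$. Taking $\omega=w_i^{k+1}$ in (7) and (9) therefore gives (6) at $k+1$.

Finally, take $\omega=w_i$ in (9) for each $i$. The local blocks contribute at most $\frac1N\sum_i\epsilon_{i,k+1}^2$ to $\|d^k-D\nabla\phi_{c_k}(w)\|_N^2$. By Jensen's inequality, so does the shared block. ∎

### B.2 Proof of Theorem 4.2

Fix $K\ge1$ and let $s_k:=\|w^{k+1}-w^k\|_N$. The total movement and the total error are the finite numbers

$$\mathcal P:=\Big(\sum_{k=0}^{K-1}\mathbb E\,s_k^2\Big)^{1/2},\qquad\mathcal E:=\Big(\sum_{k=0}^{K}\mathbb E\,e_k^2\Big)^{1/2}.$$

**Step 1: movement bounds error.** The number $\epsilon_{i,k}$ is determined before $\mathcal A_k$ is drawn, so

$$\mathbb E\big[(q_{i,k}\epsilon_{i,k})^2\big]\le\big(1-p(1-q^2)\big)\,\mathbb E\,\epsilon_{i,k}^2=(1-\mu)^2\,\mathbb E\,\epsilon_{i,k}^2 .$$

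Apply the triangle inequality to the recursion (5) in the norm $\big(\frac2N\sum_i\sum_{k\le K}\mathbb E\,a_{i,k}^2\big)^{1/2}$ on random arrays $(a_{i,k})$. The deterministic terms $\epsilon_0,b_0,\dots,b_{K-1}$ are nonnegative and sum to at most $B$, so they contribute at most $\sqrt2B$. We obtain $\mathcal E\le(1-\mu)\mathcal E+\sqrt2L\mathcal P+\sqrt2B$, that is,

$$\mu\,\mathcal E\le\sqrt2\,(L\mathcal P+B).\tag{10}$$

**Step 2: error bounds movement.** In (4), each block either stays fixed or takes a projected step. The variational inequality for the projection thus gives $\langle d^k,w^{k+1}-w^k\rangle_N\le-s_k^2/\alpha$. By the mean value theorem and Lemma B.1, for some $w\in[w^k,w^{k+1}]$,

$$\phi_{c_k}(w^{k+1})-\phi_{c_k}(w^k)=\langle D\nabla\phi_{c_k}(w),w^{k+1}-w^k\rangle_N\le-\frac{s_k^2}\alpha+e_{k+1}s_k .$$

Sum over $k<K$ using $0\le\phi_{c_{k+1}}\le\phi_{c_k}$, take expectations, and apply Cauchy–Schwarz. This gives $\mathcal P^2\le\alpha\Delta+\alpha\mathcal E\mathcal P$, and hence

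$$\mathcal P\le\sqrt{\alpha\Delta}+\alpha\,\mathcal E.\tag{11}$$

Substituting (11) into (10) yields $(\mu-\sqrt2\alpha L)\,\mathcal E\le\sqrt2\,(B+L\sqrt{\alpha\Delta})$. Therefore

$$\Big(\sum_{k<K}\mathbb E\big[(s_k/\alpha+e_{k+1})^2\big]\Big)^{1/2}\le\frac{\mathcal P}\alpha+\mathcal E\le\sqrt{\frac\Delta\alpha}+2\mathcal E\le Q.\tag{12}$$

**Step 3: the two endpoints.** By (4), nonexpansiveness, and Lemma B.1 at $w=w^k$,

$$\|\Pi_k\mathcal G_\alpha(w^k)\|_N\le s_k/\alpha+e_{k+1}.$$

The vector $\mathcal G_\alpha(w^k)$ is determined before $\mathcal A_k$ is drawn, and $\Pi_k$ retains each block with conditional probability at least $p$. Hence

$$\mathbb E\|\Pi_k\mathcal G_\alpha(w^k)\|_N^2\ge p\,\mathbb E\|\mathcal G_\alpha(w^k)\|_N^2\ge\frac pN\,\mathbb E\|\mathcal G_\alpha(w^k)\|^2 .$$

Since $K$ is arbitrary, (12) proves the first assertion.

Now let $p=1$. Then $\Pi_k=I$, and (4) shows that $n:=(w^k-w^{k+1})/\alpha-d^k$ lies in $\mathcal N_{\mathcal W}(w^{k+1})$. This cone is a product of cones over the blocks, so it also contains $c_kD^{-1}n$. Using $\nabla\psi_c=c\nabla\phi_c$, the inequality $\|D^{-1}a\|\le\|a\|_N$, and Lemma B.1 at $w=w^{k+1}$, we get

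$$R_k/c_k\le\|D\nabla\phi_{c_k}(w^{k+1})+n\|_N\le s_k/\alpha+e_{k+1}.$$

The second assertion follows from (12). ∎

### B.3 Proofs of Theorems 4.3 and 4.5

*Proof of Theorem 4.3.* We have $\mu\ge p_0(1-q^2)/2=3L\bar\alpha$, so $\mu-\sqrt2\alpha L\ge(3-\sqrt2)L\bar\alpha\ge\sqrt2L\bar\alpha$. Theorem 4.2 therefore applies, with $Q\le3\sqrt{\Delta/\alpha}+2B/(L\bar\alpha)$. Some $k<K$ satisfies $\mathbb E\|\mathcal G_\alpha(w^k)\|^2\le NQ^2/(pK)$, and Jensen's inequality finishes the proof. ∎

*Proof of Theorem 4.5.* Here $\mu=1-q$. By Theorem 4.2, some $k<K$ satisfies $R_k\le c_kQ/\sqrt K\le c_0QK^{\rho-1/2}$. For the gap bound, every $G_j$ and every $F_j-\underline F_j$ is nonnegative, so

$$c_K\,G_i(w_i^K)\le N\psi_{c_K}(w^K)-\sum_j\underline F_j\le NM-\sum_j\underline F_j .$$

Divide by $c_K=c_0(K+1)^\rho$. ∎

## C Correspondence with the Original Step Sizes

This appendix is only a comparison, and the proofs above do not use it. Following the source paper, we take $L_g$ to bound $M_g:=\max_{i,x,y}\|\nabla g_i(x,y)\|$ as well. Bounding the blocks of (1) term by term shows that (3) holds with

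$$\ell_\omega=\frac{L_F}{c_0}+\sqrt{a_x^2+a_y^2+a_z^2},\qquad\ell_v^2=(L_f+r_2L_{gx})^2+3L_g^2+\gamma_1^{-2}+\gamma_2^{-2},$$

where

$$a_x=2L_f+(M_\lambda+r_2)L_{gx}+M_g,\qquad a_y=L_f+M_\lambda L_{gy}+\gamma_1^{-1},\qquad a_z=L_g+\gamma_2^{-1}.$$

Applying the argument of Lemma A.1(2) to $\theta$ and $\lambda$ separately shows that we may take

$$\kappa^2=\big[\gamma_1^2(L_f+r_2L_{gy})^2+1+\gamma_1^2L_g^2\big]+\big[1+\gamma_2^2L_g^2\big].$$

Comparing with the constants defined in Appendix D of the source paper gives $\ell_\omega\le L_\phi$, $\ell_v=L_e$ and $\kappa^2\le L_\theta^2+L_\lambda^2$. The precise form of its increasing-penalty result, Theorem D.16, requires among other things

$$\alpha\le\frac1{4L_\phi}\qquad\text{and}\qquad\alpha\le\frac1{\sqrt{32L_e^2(L_\theta^2+L_\lambda^2)}},$$

and its inner-iteration count $E\ge E_0$ gives $q\le1/4$. Under these conditions,

$$\sqrt2\,\alpha L\le\frac{\sqrt2}4+\frac14<\frac34\le1-q .$$

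Every parameter choice admitted there is therefore admitted by our Theorem 4.5.
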